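# EXTREMALITY OF ONE-DIMENSIONAL THRESHOLDS AND OVERFITTING IN THRESHOLD TUNING FOR DECISION TREES AND MULTICLASS RULES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Overfitting can be calculated exactly for one threshold on one feature. We study the joint tuning of $K-1$ thresholds that distribute objects among $K$ outputs. Examples are the thresholds of a decision tree with fixed shape and features, and the biases of a multiclass scoring rule. We prove that, for any features or scores, the number of randomly permuted $K$-valued labels that such a family can fit is stochastically at most that for $K-1$ thresholds on a single feature. The same holds for random binary matrices with prescribed margins. When every point carries each label once, this gives an attained upper bound for the probability of overfitting, computable in polynomial time. It also gives a Gaussian comparison with the largest eigenvalue of a random Hermitian matrix. For arbitrary labels we deduce a bound for the expected overfitting whose leading term has no logarithmic factor. Its constant is optimal under the condition that, at each point, the error indicators of any two outputs differ on at most a given fraction $\sigma^2\leqslant 1/2$ of the objects.

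**Keywords:** combinatorial theory of overfitting, probability of overfitting, complete cross-validation, threshold classifier, decision tree, Rademacher complexity, Young tableaux, random matrices.

**Mathematics Subject Classification:** 68Q32, 60C05, 05E10, 60E15

## 1. Introduction

A finite set of objects is split at random into a training sample and a testing sample. A classifier is chosen from a given family by its performance on the first sample. We ask how much larger its error rate can be on the second.

The Vapnik–Chervonenkis bound [1] answers this by counting classifiers. The combinatorial theory of overfitting [2, 3] also uses their error levels and their similarity. Ishkina [4] calculated the probability of overfitting exactly, in polynomial time, for one threshold on one feature. She found that the earlier bounds are much too large even for this family; see also [5].

Her motivation included decision trees and logical rules. These contain many thresholds on different features, and moving one threshold changes the set of objects that reach the others. The classifiers then do not form a chain, and the counting of paths in [4] does not apply.

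We show that the one-dimensional problem still controls these families. Fix the shape of a tree with $K$ leaves and the feature at each node, and let all thresholds vary. Alternatively, fix $K$ scores and let the bias of each vary. Our results are as follows.

* With noise assigned to the $K$ outputs, every such family fits the noise at most as well as $K-1$ thresholds on one feature. This is an inequality between distributions, valid for every sample size (Theorem 1).
* If every point carries each of the $K$ labels once, the largest possible probability of overfitting is given by a determinant (Theorem 2).
* For Gaussian noise, the normalized fit is dominated by the largest eigenvalue of a $K\times K$ Gaussian Hermitian matrix (Theorem 3).
* For arbitrary labels, the mean of this eigenvalue gives the leading term of a bound for the expected overfitting (Theorem 4). The constant is optimal at the disagreement levels $\sigma^2\leqslant1/2$ defined in Section 4.
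* For large trees with features without ties and many points per leaf, the mean Gaussian bound is asymptotically within a factor $\sqrt2$ of the true value (Theorem 5).

The one-dimensional distribution is known. It is that of a last passage time, and its expression through tableaux, determinants and random matrices comes from [6]–[9]. Our contribution is the comparison of all other threshold systems with it.

The proof borrows the counting of leading terms from commutative algebra. Sturmfels [10] connected determinantal ideals with monotone subsequences. Sturmfels and Sullivant [11] compared secant ideals with their monomial counterparts under different term orders. For permutation matrices, our inequality can be extracted from these works. We use an exterior algebra, which is suited to sampling without replacement, and we show that a decision tree supplies a suitable ordering of terms.

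### 1.1. Main definitions

Write $[n]=\{1,\dots,n\}$. The elements of $[n]$ are called *points*, and may be thought of as feature vectors. A *classifier* is a map $a\colon[n]\to[K]$, where $K\geqslant2$. Its values are called *outputs*.

A set $\mathbb X$ of $L$ *objects* is given. Each object $x$ is located at a point $i(x)$, and each point has at least one object. The number $I(k,x)\in\{0,1\}$ indicates whether the output $k$ is an error on $x$. We put $I(a,x)=I(a(i(x)),x)$. For a tree the outputs are its leaves, and $I(k,x)$ compares the label of $x$ with the fixed label of the leaf $k$.

Otherwise we use the notation of [4]. The training sample $X$ is uniformly distributed over the $C_L^l$ subsets of $\mathbb X$ of size $l$, where $0<l<L$, and $\bar X=\mathbb X\setminus X$. The *error rate* and the *overfitting* are
$$\nu(a,X)=\frac1{|X|}\sum_{x\in X}I(a,x),\qquad \delta(a,X)=\nu(a,\bar X)-\nu(a,X).$$
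A *learning algorithm* $\mu$ selects a classifier $\mu X$ from a family $\mathbb A$. It is an *empirical risk minimization* (ERM) if $\mu X$ minimizes $\nu(a,X)$, with any rule for ties. The *probability of overfitting* and the *complete cross-validation* are
$$Q_\varepsilon=\mathsf P[\delta(\mu X,X)\geqslant\varepsilon],\qquad CCV=\mathsf E\,\nu(\mu X,\bar X).$$

### 1.2. Threshold systems

**Definition 1.** *A nonempty family $\mathbb A$ is a threshold system if there is a real matrix $s(i,k)$ with the following property. For each $a\in\mathbb A$ there is $\theta\in\mathbb R^K$ such that*
$$s(i,a(i))+\theta_{a(i)}>s(i,k)+\theta_k\qquad\text{for all } i\in[n],\ k\ne a(i).\tag{1}$$

The rules $a(i)=\arg\max_k\,(s(i,k)+\theta_k)$, with fixed scores and variable biases, form a threshold system. Ties resolved by the smallest index are removed by a small change of $\theta$.

Now consider a binary tree with $K$ leaves and a feature $f_v\colon[n]\to\mathbb R$ at each internal node $v$. A point $i$ goes right at $v$ if $f_v(i)\geqslant t_v$, and left otherwise. Decision lists are a special case.

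**Lemma 1.** *The maps from points to leaves obtained by varying all thresholds $t_v$ form a threshold system.*

*Proof.* At each node, finitely many thresholds give all possible splits, and they can be chosen different from the values of the feature. For these thresholds there are constants with $0<b\leqslant|f_v(i)-t_v|\leqslant B$. Choose $\rho\in(0,1)$ such that $2B\rho/(1-\rho)<b$.

Let $d(v)$ be the depth of $v$, and let $R(k)$ be the set of nodes at which the path to the leaf $k$ turns right. Put
$$s(i,k)=\sum_{v\in R(k)}\rho^{d(v)}f_v(i),\qquad \theta_k=-\sum_{v\in R(k)}\rho^{d(v)}t_v.$$
The matrix $s$ does not depend on which thresholds are selected.

Suppose that the paths to $a(i)$ and $k$ separate at $v$, and consider the difference of the two sides of (1). The nodes above $v$ contribute zero. The node $v$ contributes $\rho^{d(v)}|f_v(i)-t_v|\geqslant b\rho^{d(v)}$. The nodes below $v$ contribute at most $2B\rho^{d(v)+1}/(1-\rho)$ in absolute value. Hence the difference is positive. □

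**Definition 2.** *The one-dimensional system $\mathbb O_{n,K}$ consists of all non-decreasing maps $[n]\to[K]$.*

It is generated by any tree with the feature $f_v(i)=i$ at every node and the leaves numbered from left to right. For $K=2$ it is the threshold family of [4].

The *size vector* of a map $b\colon S\to[K]$ is $(|b^{-1}(1)|,\dots,|b^{-1}(K)|)$.

**Lemma 2.** *Let $a$ belong to a threshold system $\mathbb A$, and let $S\subseteq[n]$. If $b\colon S\to[K]$ differs from $a|_S$ and has the same size vector, then*
$$\sum_{i\in S}s(i,b(i))<\sum_{i\in S}s(i,a(i)).\tag{2}$$
*In particular, $|\mathbb A|\leqslant C_{n+K-1}^{K-1}\leqslant(n+1)^{K-1}$.*

*Proof.* Sum (1), with $k=b(i)$, over those $i\in S$ for which $b(i)\ne a(i)$. The terms containing $\theta$ cancel, which gives (2). For $S=[n]$ it follows that different classifiers in $\mathbb A$ have different size vectors. □

### 1.3. Formulation of the problem

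For a binary $n\times K$ matrix $Y$, define the *fit*
$$M_{\mathbb A}(Y)=\max_{a\in\mathbb A}\sum_{i=1}^nY_{i,a(i)}.$$
If each row of $Y$ contains a single one, then $Y$ is a labelling of the points, and the fit is the largest number of labels that a classifier reproduces. If the entries are independent fair bits, then $\mathsf E(2M_{\mathbb A}-n)/n$ is the multiclass Rademacher complexity of $\mathbb A$.

We seek the largest possible tail probabilities of the fit over all threshold systems, and the resulting bounds for $Q_\varepsilon$ and $CCV$.

## 2. Fitting of noise by an arbitrary threshold system

Let $\mathcal Y(\alpha,\beta)$ be the set of binary $n\times K$ matrices with row sums $\alpha=(\alpha_1,\dots,\alpha_n)$ and column sums $\beta=(\beta_1,\dots,\beta_K)$. For a partition $\lambda$, we write $\lambda_1$ for its largest part and $\lambda'$ for the conjugate partition. The Kostka number $\kappa(\lambda,\beta)$ counts the semistandard tableaux of shape $\lambda$ and content $\beta$.

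Let $V_\lambda^K$ be the irreducible polynomial representation of $GL_K(\mathbb C)$ with highest weight $\lambda$. We use four classical facts.

**(F1)** The subspace of weight $\beta$ in $V_\lambda^K$ has dimension $\kappa(\lambda,\beta)$ [12, Ch. 8].

**(F2)** *Pieri's rule* [12]. The irreducible summands of $\operatorname{Sym}^m(\mathbb C^K)\otimes V_\pi^K$ have shapes obtained from $\pi$ by adding $m$ boxes in different columns. In particular, all these shapes satisfy $\lambda_1\geqslant m$.

**(F3)** *Skew Howe duality* [13, Sect. 4.1]. As a representation of $GL_n\times GL_K$,
$$\textstyle\bigwedge(\mathbb C^n\otimes\mathbb C^K)=\bigoplus_\lambda V^n_{\lambda'}\otimes V^K_\lambda,$$
where $\lambda$ ranges over the shapes with at most $K$ rows and at most $n$ columns.

**(F4)** *Dual Robinson–Schensted–Knuth correspondence* [6], [12, App. A.4]. Read the rows of $Y$ from first to last, listing in each row the columns of its ones in decreasing order. Row insertion of this word gives a bijection between $\mathcal Y(\alpha,\beta)$ and the pairs of semistandard tableaux with shapes $\lambda,\lambda'$ and contents $\beta,\alpha$, respectively. The longest non-decreasing subsequence of the word has length $\lambda_1$.

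**Theorem 1.** *For every threshold system $\mathbb A$, all margins $\alpha,\beta$ and every integer $m\geqslant1$,*
$$\#\{Y\in\mathcal Y(\alpha,\beta)\colon M_{\mathbb A}(Y)\geqslant m\}\ \leqslant\sum_{\lambda\colon\lambda_1\geqslant m}\kappa(\lambda',\alpha)\,\kappa(\lambda,\beta).\tag{3}$$
*Equality holds for $\mathbb A=\mathbb O_{n,K}$. Consequently, if the probability of a matrix $Y$ depends only on its row and column sums, then*
$$\mathsf P[M_{\mathbb A}(Y)\geqslant m]\leqslant\mathsf P[M_{\mathbb O_{n,K}}(Y)\geqslant m].\tag{4}$$

*Proof.* We construct a vector space that does not depend on $\mathbb A$ and bound its dimension. We then place in it one linearly independent vector for each matrix counted on the left of (3).

*Step 1. The space.* Let $E=\bigwedge(\mathbb C^n\otimes\mathbb C^K)$, with anticommuting generators $e_{ik}$. For a binary matrix $Y$, let $e_Y$ be the product, in a fixed order, of the generators $e_{ik}$ with $Y_{ik}=1$. These products form a basis of $E$. Those with $Y\in\mathcal Y(\alpha,\beta)$ span the subspace $E_{\alpha\beta}$ of weight $(\alpha,\beta)$.

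For a set $S=\{i_1<\dots<i_m\}\subseteq[n]$ and a size vector $c$ with sum $m$, put
$$P_{S,c}=\sum_b e_{i_1,b(i_1)}\wedge\dots\wedge e_{i_m,b(i_m)},$$
where $b$ runs over the maps $S\to[K]$ with size vector $c$. Let $U_m$ be the linear span of all products $P_{S,c}\wedge u$ with $u\in E$.

For fixed $S$, the linear map
$$e_{k_1}\otimes\dots\otimes e_{k_m}\longmapsto e_{i_1k_1}\wedge\dots\wedge e_{i_mk_m}$$
is injective and commutes with $GL_K$. It sends the symmetric tensors onto the span of the vectors $P_{S,c}$. Hence $U_m$, as a representation of $GL_K$, is a quotient of a direct sum of copies of $\operatorname{Sym}^m(\mathbb C^K)\otimes E$.

By (F2), every irreducible summand $V_\lambda^K$ of $U_m$ has $\lambda_1\geqslant m$. By (F3),
$$U_m\subseteq\bigoplus_{\lambda\colon\lambda_1\geqslant m}V^n_{\lambda'}\otimes V^K_\lambda.$$
By (F1), the dimension of $U_m\cap E_{\alpha\beta}$ is therefore at most the right-hand side of (3).

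*Step 2. The independent vectors.* Let $s$ be the matrix from Definition 1. Define the *score* of $Y$ as $\sum_{i,k}s(i,k)Y_{ik}$.

Suppose that $Y\in\mathcal Y(\alpha,\beta)$ and $M_{\mathbb A}(Y)\geqslant m$. Choose $a\in\mathbb A$ and a set $S$ of $m$ rows such that $Y_{i,a(i)}=1$ for all $i\in S$. Let $Y^0$ be obtained from $Y$ by deleting these $m$ ones, and let $c$ be the size vector of $a|_S$. Put
$$v_Y=P_{S,c}\wedge e_{Y^0}\in U_m.$$

Consider the term of $v_Y$ corresponding to a map $b$. It vanishes if $Y^0_{i,b(i)}=1$ for some $i\in S$. Otherwise it equals $\pm e_Z$, where $Z$ is obtained from $Y^0$ by inserting ones at the positions $(i,b(i))$. This matrix has the same margins as $Y$, so $v_Y\in E_{\alpha\beta}$.

For $b=a|_S$ we get $Z=Y$. For every other $b$, inequality (2) shows that $Z$ has a strictly smaller score. Thus
$$v_Y=\pm e_Y+(\text{a combination of basis vectors of strictly smaller score}).$$
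Take a nontrivial linear combination of the vectors $v_Y$, and among the matrices occurring in it choose one of maximal score. Its basis vector cannot cancel. So the vectors $v_Y$ are linearly independent, and Step 1 gives (3).

*Step 3. Equality.* A non-decreasing subsequence of the word in (F4) uses at most one letter from each row. It is therefore the same as a non-decreasing map $b\colon S\to[K]$ with $Y_{i,b(i)}=1$ on $S$. Every such map extends to a non-decreasing map on $[n]$. Hence $M_{\mathbb O_{n,K}}(Y)=\lambda_1$, and (F4) gives equality in (3).

Conditioning on the margins proves (4). □

Inequality (4) covers randomly permuted labels with any class sizes, independent identically distributed labels, and independent bits with a common mean. In particular, $\mathbb O_{n,K}$ has the largest multiclass Rademacher complexity among all threshold systems. Its critical values also give a valid permutation test for the accuracy of any threshold system, even when the thresholds are tuned on the data being tested.

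**Example 1.** *The inequality can be strict.* Let $n=K=3$, let $s$ be the identity matrix, and let $\mathbb A$ consist of all classifiers satisfying (1) for some $\theta$. The equality $a(1)=2$ requires $\theta_2>\theta_3$, while $a(2)=3$ requires $\theta_3>\theta_2+1$. By symmetry, both cyclic permutation matrices have fit 1. So at most four of the six permutation matrices have fit at least 2. For $\mathbb O_{3,3}$ there are five.

**Remark 1.** Step 2 uses only (2). Take any real $n\times n$ matrix $s$ and a uniformly random permutation $\pi$. Consider the largest set $S$ on which $\pi$ is the unique assignment of maximal score between $S$ and $\pi(S)$. The same proof shows that $|S|$ is stochastically at most the length of the longest increasing subsequence of $\pi$.

## 3. Calculation of the largest probability of overfitting

The *fully noisy set* is $\mathbb X=[n]\times[K]$. The object $(i,k)$ is located at the point $i$, and $k$ is its only correct output. Here $L=nK$. All classifiers make the same number of errors on $\mathbb X$, so any advantage gained on the training sample is due to overfitting.

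Put $h_t=C_{n+t-1}^t$ for $t\geqslant0$ and $h_t=0$ for $t<0$. Define $D_0(z)=1$ and
$$D_q(z)=\det\Big(\sum_{j=0}^KC_K^j\,h_{j+u-v}\,z^j\Big)_{u,v=1}^q.$$
We write $[z^l]D$ for the coefficient of $z^l$ in a polynomial $D$.

**Theorem 2.** *Let $\mathbb X$ be the fully noisy set, let $\varepsilon\in(0,1)$, and put*
$$m=\Big\lceil\frac lK+\varepsilon\,\frac{l(L-l)}L\Big\rceil.$$
*For every threshold system and every learning algorithm,*
$$Q_\varepsilon\leqslant1-\frac{[z^l]D_{m-1}(z)}{C_L^l}.\tag{5}$$
*ERM over $\mathbb O_{n,K}$ gives equality for all $l$ and $\varepsilon$. It also has the largest $CCV$ among all threshold systems and learning algorithms. The right-hand side of (5) can be calculated in time polynomial in $L$.*

*Proof.* Let $Y$ be the indicator matrix of $X$. It is uniformly distributed over the binary matrices with $l$ ones, so (4) applies.

Every classifier is correct on exactly $n$ objects of $\mathbb X$. If $t$ of these lie in $X$, then
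$$\nu(a,\bar X)=1-\frac{n-t}{L-l},\qquad \delta(a,X)=\frac{L}{l(L-l)}\Big(t-\frac lK\Big).$$
Both quantities increase with $t$, and $\delta(a,X)\geqslant\varepsilon$ is equivalent to $t\geqslant m$. We have $t\leqslant M_{\mathbb A}(Y)$, with equality for ERM. By Theorem 1, both $Q_\varepsilon$ and $CCV$ are therefore maximal for ERM over $\mathbb O_{n,K}$.

It remains to calculate $Q_\varepsilon$ in this case, which we do as in [8]. Let $\mathrm s_\lambda$ denote the Schur function. Summing (F4) over the margins shows that the number of matrices with $l$ ones and fit at most $q$ is
$$[z^l]\sum_{\lambda\colon\lambda_1\leqslant q}\mathrm s_{\lambda'}(\underbrace{1,\dots,1}_n)\,\mathrm s_\lambda(\underbrace{z,\dots,z}_K).\tag{6}$$
Gessel's identity [7, Theorem 16] states that
$$\sum_{\pi\text{ with at most }q\text{ rows}}\mathrm s_\pi(x)\,\mathrm s_\pi(y)=\det\Big(\sum_{j\geqslant0}\mathrm h_{j+u-v}(x)\,\mathrm h_j(y)\Big)_{u,v=1}^q,$$
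where $\mathrm h_j$ is the complete symmetric function. Apply the standard involution in the variables $y$. It sends $\mathrm s_\pi$ to $\mathrm s_{\pi'}$, and $\mathrm h_j$ to the elementary symmetric function of degree $j$. Specializing the variables as in (6), we find that (6) equals $[z^l]D_q(z)$. This proves (5).

For $q=m-1$, the polynomial $D_q$ has degree at most $Kq$, and $q=O(L)$. It can be recovered by interpolation from $Kq+1$ determinants of integer matrices whose entries have polynomial length. □

The bound does not involve the features or the shape of the tree. If these are also selected, from $N$ possibilities fixed in advance, the union bound multiplies the right-hand side of (5) by $N$.

## 4. Expected overfitting for arbitrary labels

### 4.1. Gaussian noise

Let $\gamma_K$ be the largest eigenvalue of a $K\times K$ matrix from the Gaussian unitary ensemble. Its diagonal entries are standard real Gaussian variables, and its off-diagonal entries are complex Gaussian with mean square modulus 1. It is known that $\mathsf E\gamma_K\leqslant2\sqrt K$ and $\mathsf E\gamma_K/\sqrt K\to2$ [14, Sect. 6.2].

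By a theorem of Baryshnikov [9] and of Gravner, Tracy and Widom [8], $\gamma_K$ has the same distribution as
$$\max_{0=t_0\leqslant t_1\leqslant\dots\leqslant t_K=1}\ \sum_{k=1}^K\big(B_k(t_k)-B_k(t_{k-1})\big),\tag{7}$$
where $B_1,\dots,B_K$ are independent standard Brownian motions.

Below, $g_{ik}$ and $g_x$ denote independent standard Gaussian variables.

**Theorem 3.** *Let $\mathbb A$ be a threshold system, and let $w_1,\dots,w_n$ be positive integers with sum $w$. For every real $u$,*
$$\mathsf P\Big[\max_{a\in\mathbb A}\sum_{i=1}^n\sqrt{w_i}\,g_{i,a(i)}\geqslant u\Big]\leqslant\mathsf P\big[\sqrt w\,\gamma_K\geqslant u\big].$$

*Proof.* Replace the point $i$ by $Nw_i$ copies with the same scores, and extend each classifier to the copies. Condition (1) is preserved, so we obtain a threshold system $\mathbb A_N$ on $Nw$ points. Apply (4) to a matrix of independent fair bits.

Let $N\to\infty$. By the central limit theorem, $(2M_{\mathbb A_N}-Nw)/\sqrt N$ converges in distribution to the maximum in the statement. By Donsker's theorem, $(2M_{\mathbb O_{Nw,K}}-Nw)/\sqrt N$ converges in distribution to $\sqrt w$ times (7). Stochastic order is preserved under convergence in distribution. □

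Put
$$W(\mathbb A)=\mathsf E\max_{a\in\mathbb A}\sum_{i=1}^ng_{i,a(i)}.$$
Then
$$W(\mathbb A)\leqslant\sqrt n\,\mathsf E\gamma_K\leqslant2\sqrt{nK},\qquad \lim_{n\to\infty}\frac{W(\mathbb O_{n,K})}{\sqrt n}=\mathsf E\gamma_K.\tag{8}$$
The first inequality follows from Theorem 3. For the limit, note that $W(\mathbb O_{n,K})/\sqrt n$ is the mean of (7) with the times restricted to multiples of $1/n$, and apply dominated convergence.

### 4.2. Reduction of a random partition to Gaussian noise

Put $p=l/L$ and $J(a,x)=I(a,x)-\nu(a,\mathbb X)$. Let $\xi_x$ be the indicator of the event $x\in X$. A direct calculation gives
$$\delta(a,X)=\frac{L}{l(L-l)}\sum_{x\in\mathbb X}(p-\xi_x)J(a,x).\tag{9}$$

The next lemma is a standard application of Lindeberg's method to a smoothed maximum; compare [15]. The letter $C$ denotes absolute constants.

**Lemma 3.** *For any family of $N$ classifiers,*
$$\Big|\mathsf E\max_a\sum_x(p-\xi_x)J(a,x)-\sqrt{p(1-p)}\;\mathsf E\max_a\sum_xg_xJ(a,x)\Big|\leqslant C\big(L\ln^2(2N)\big)^{1/3}.$$

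*Proof.* Order the objects at random. Let $X$ consist of the first $l$ objects and $X'$ of the first $l'$, where $l'$ is an independent binomial variable with parameters $L$ and $p$. The indicators $\xi'_x$ of $X'$ are then independent.

Given $l'$, the symmetric difference $X\triangle X'$ is a uniformly random set of size $u=|l-l'|$. The values $J(a,x)$ sum to zero over $\mathbb X$ and lie in an interval of length 1. Hoeffding's inequality for sampling without replacement [16] gives
$$\mathsf E\Big[\exp\Big(t\sum_{x\in X\triangle X'}J(a,x)\Big)\Bigm|l'\Big]\leqslant e^{t^2u/8}.$$
So the conditional mean of the largest absolute value of these $N$ sums is at most $\sqrt{u\ln(2N)/2}$. Since $\mathsf Eu^2\leqslant L$, replacing $\xi$ by $\xi'$ changes the first expectation in the lemma by at most $L^{1/4}\sqrt{\ln(2N)}$. This is within the claimed bound.

For $t>0$ consider
$$F(z)=\frac1t\ln\sum_a\exp\Big(t\sum_xz_xJ(a,x)\Big).$$
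It differs from $\max_a\sum_xz_xJ(a,x)$ by at most $(\ln N)/t$. Its third derivative in $z_x$ is $t^2$ times a third central moment of $J(\cdot,x)$, so it is at most $8t^2$ in absolute value.

Replace the variables $p-\xi'_x$ by $\sqrt{p(1-p)}\,g_x$ one at a time. The first two moments agree, so by Taylor's formula each replacement changes $\mathsf EF$ by at most $Ct^2$. The choice $t=(\ln(2N)/L)^{1/3}$ completes the proof. □

### 4.3. The bound and its sharpness

**Definition 3.** *The set $\mathbb X$ has disagreement level at most $\sigma^2$ if, for every point $i$ and all outputs $j,k$, the inequality $I(j,x)\ne I(k,x)$ holds for at most a fraction $\sigma^2$ of the objects located at $i$.*

Every set satisfies this condition with $\sigma=1$.

A *noise block of level $\sigma^2>0$* is a collection of $r$ objects on which all outputs make equally many errors, and the error vectors of any two outputs differ in exactly $\sigma^2r$ positions. The $K$ objects at one point of the fully noisy set form a block of level $2/K$. For rational $u\in(0,1)$, take objects whose vectors $(I(k,x))_{k\in[K]}$ occur with the frequencies of $K$ independent bits of mean $u$. They form a block of level $2u(1-u)$, and these levels are dense in $(0,1/2]$.

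We use the Sudakov–Fernique inequality [17]: if finite centred Gaussian families satisfy $\mathsf E(Z_a-Z_b)^2\leqslant\mathsf E(G_a-G_b)^2$ for all $a,b$, then $\mathsf E\max_aZ_a\leqslant\mathsf E\max_aG_a$.

**Theorem 4.** *Let $\mathbb X$ be any set with disagreement level at most $\sigma^2$. For every threshold system and every learning algorithm,*
$$\mathsf E\,\delta(\mu X,X)\leqslant\sigma\,\mathsf E\gamma_K\sqrt{\frac{L}{2l(L-l)}}+\frac{CL}{l(L-l)}\big(LK^2\ln^2L\big)^{1/3}.\tag{10}$$
*For ERM, the same expression bounds $CCV-\min_{a\in\mathbb A}\nu(a,\mathbb X)$.*

*Conversely, fix $K$ and a noise block of level $\sigma^2$, and place a copy of the block at each point. As $n\to\infty$, with $l/L$ tending to a limit in $(0,1)$, the expected overfitting of ERM over $\mathbb O_{n,K}$ is asymptotically equal to the first term of (10).*

*In particular, the leading constant cannot be reduced for any $K\geqslant2$ and $\sigma^2\in(0,1/2]$, nor for $\sigma^2=2/K$.*

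*Proof.* Let $w_i$ be the number of objects at the point $i$. Put
$$Z_a=\sum_xg_xJ(a,x),\qquad G_a=\frac\sigma{\sqrt2}\sum_i\sqrt{w_i}\,g_{i,a(i)}.$$
Subtracting the mean from a vector does not increase its Euclidean norm. Hence
$$\mathsf E(Z_a-Z_b)^2\leqslant\sum_x\big(I(a,x)-I(b,x)\big)^2\leqslant\sigma^2\sum_{i\colon a(i)\ne b(i)}w_i=\mathsf E(G_a-G_b)^2.\tag{11}$$
The Sudakov–Fernique inequality and Theorem 3 give
$$\mathsf E\max_aZ_a\leqslant\sigma\sqrt{L/2}\;\mathsf E\gamma_K.$$
By Lemma 2 and the inequality $n\leqslant L$, we have $\ln(2|\mathbb A|)\leqslant CK\ln L$. Now (9) and Lemma 3 give (10).

For ERM, $\mathsf E\,\nu(\mu X,X)\leqslant\min_a\nu(a,\mathbb X)$. This proves the statement about $CCV$.

Now suppose that every point carries a copy of a noise block with $r=L/n$ objects. Then $\nu(a,\mathbb X)$ does not depend on $a$, so ERM maximizes $\delta(a,X)$. Both inequalities in (11) become equalities, and therefore
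$$\mathsf E\max_aZ_a=\sigma\sqrt{r/2}\;W(\mathbb A).$$
By (9) and Lemma 3, for ERM over any threshold system,
$$\mathsf E\,\delta(\mu X,X)=\sigma\,\frac{W(\mathbb A)}{\sqrt n}\sqrt{\frac{L}{2l(L-l)}}+R,\tag{12}$$
where $|R|$ is bounded by the second term of (10). In the stated limit, $R=O(L^{-2/3}\ln^{2/3}L)=o(L^{-1/2})$. The converse now follows from (8). The final assertion follows from the examples of noise blocks above. □

Taking $\sigma=1$ removes every restriction on the labels, and allows several leaves to carry the same class. For a tree with $K$ leaves and fixed shape, features and leaf labels, and for $l=L/2$, we obtain
$$\mathsf E\,\delta(\mu X,X)\leqslant\sqrt{\frac{8K}L}+C\Big(\frac{K\ln L}L\Big)^{2/3}.\tag{13}$$

## 5. Comparison with the known estimates and with the true value

Call a threshold system *complete* if every size vector with sum $n$ belongs to some classifier in it. A tree is complete whenever each of its features takes distinct values at distinct points. Indeed, any prescribed leaf sizes are obtained by choosing the thresholds from the root downwards.

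By Lemma 2, a complete system contains $C_{n+K-1}^{K-1}$ classifiers. The Vapnik–Chervonenkis bound multiplies this number by a hypergeometric tail. Consider the fully noisy set with fixed $K$, $l=L/2$ and $\varepsilon=u/\sqrt L$ for fixed $u>0$. The tail tends to a positive limit, so this bound grows like $L^{K-1}$. The bound (5) is itself a probability of overfitting.

For the expected overfitting, counting classifiers gives the order $\sqrt{K\ln(L/K)/L}$ when $n$ is of order $L$. Chaining removes the logarithm, but its usual constants are very large; a numerical comparison is given in [18]. The leading term of (13) has no logarithm and has the constant $\sqrt8$.

A worst-case bound could still be far from the truth for particular features. The next theorem limits this loss for the Gaussian fit.

**Theorem 5.** *As $K\to\infty$ and $n/K\to\infty$, uniformly over complete threshold systems,*
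$$(\sqrt2-o(1))\sqrt{nK}\leqslant W(\mathbb A)\leqslant2\sqrt{nK}.$$

*Proof.* The upper bound is (8). For the lower bound, let $c(a)$ be the size vector of $a$, and put $Z_a=\sum_kB_k(c_k(a))$ with independent Brownian motions $B_k$. Then
$$\mathsf E(Z_a-Z_b)^2=\sum_k|c_k(a)-c_k(b)|\leqslant2\,\#\{i\colon a(i)\ne b(i)\}.$$
The right-hand side is the variance of $\sum_i(g_{i,a(i)}-g_{i,b(i)})$. By the Sudakov–Fernique inequality and completeness,
$$W(\mathbb A)\geqslant\mathsf E\max_c\sum_{k=1}^KB_k(c_k),\tag{14}$$
where $c$ runs over all vectors of non-negative integers with sum $n$.

For $v>0$ we have $\mathsf E\max_{t\geqslant0}(B(t)-vt)=1/(2v)$. Differentiating at $v=1$ shows that the maximizing time $\tau$ has mean $1/2$. Hence $\mathsf EB(\tau)=1=\sqrt{2\,\mathsf E\tau}$.

Fix $\eta\in(0,1)$. Maximizing $B(t)-t$ over a sufficiently fine and long finite grid instead, we obtain a random time $\tau$ with $\mathsf E\tau>0$ and
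$$\mathsf EB(\tau)\geqslant(\sqrt2-\eta)\sqrt{\mathsf E\tau}.\tag{15}$$
Here dominated convergence applies because the maximum of $B(t)-t$ and the last time at which $B(t)\geqslant t$ are both integrable.

Brownian scaling preserves (15). Rescale the grid so that its step is the largest integer for which $(K-1)\mathsf E\tau\leqslant(1-\eta)n$. Since $n/K\to\infty$, we have $(K-1)\mathsf E\tau=(1-\eta-o(1))n$. Moreover, $\tau=O(n/K)$ surely and $\mathsf EB(\tau)^2=O(n/K)$, with constants depending only on $\eta$.

Let $\tau_k$ be this time for $B_k$, where $k<K$. If $\sum_{k<K}\tau_k\leqslant n$, take $c_k=\tau_k$ in (14) and give the remainder to $c_K$. Otherwise take $c=(0,\dots,0,n)$. The variable $c_K$ is independent of $B_K$, so $\mathsf EB_K(c_K)=0$.

By Chebyshev's inequality, the second case has probability $O(1/K)$. The sum $\sum_{k<K}B_k(\tau_k)$ has $L^2$-norm $O(\sqrt{nK})$. By the Cauchy–Schwarz inequality, its expectation over the second case is $o(\sqrt{nK})$. Therefore
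$$W(\mathbb A)\geqslant(K-1)\mathsf EB(\tau)-o(\sqrt{nK})\geqslant\big((\sqrt2-\eta)\sqrt{1-\eta}-o(1)\big)\sqrt{nK}.$$
Since $\eta$ is arbitrary, the theorem follows. □

By (12), on sets made of noise blocks, the leading term of (10) is in this regime at most $\sqrt2+o(1)$ times the leading term of the true expected overfitting of ERM. This holds for every complete system, however its features depend on one another.

## 6. Conclusion

Decision trees with fixed shape and features, decision lists and scoring rules with tuned biases are all threshold systems. Among threshold systems with $K$ outputs, the one-dimensional system fits $K$-valued noise best, at every sample size and at every level of the distribution. This determines the largest probability of overfitting on fully noisy sets. It also determines the optimal leading constant of the expected overfitting for each disagreement level up to $1/2$.

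Two questions remain open. For unrestricted labels and $K\geqslant3$, the bound (10) holds with $\sigma=1$, but we have not shown that its constant is optimal. When the features are selected from the training sample, we have only a union bound over the possible selections. A sharp treatment of that case would give a criterion for choosing features, the application proposed in [4].
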